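# Two Bits per Parameter: A Phase Transition for Regularization-Free Logistic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic low-rank models are often fitted by running gradient descent on a likelihood with no penalty and no constraint. Recent theory explains why the iterates converge near the truth when the signal dominates the noise. We ask when their limit solves the problem that was posed, and answer this sharply for the rank-one model with Gaussian factors and proportional dimensions. For an $n\times q$ sign matrix $Y$, the maximal log-likelihood ratio is, to first order, the larger of $\|Y\|^2/2$ and $(2\log2)(n+q)$. The second value, two bits per parameter, comes from memorizing noise. The two values cross at an explicit signal strength, which always lies strictly above the spectral threshold. Above the crossing, the maximum likelihood estimator exists, is unique, and is found by gradient descent. Below it, the estimator does not exist and nearly optimal fits are uncorrelated with the truth. Spectrally initialized gradient descent nevertheless converges linearly to an informative local optimum at every signal strength above the spectral threshold.

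## 1 Introduction

Binary data in educational testing, recommendation and network analysis are commonly described by a low-rank matrix of log-odds [9, 12, 13]. We observe $Y\in\{\pm1\}^{n\times q}$ whose entries are independent given $X^*$, with
$$\mathbb P(Y_{ij}=y\mid X^*)=\tfrac12(1+y\tanh X^*_{ij}).$$
The log-odds are $2X^*_{ij}$, and the negative log-likelihood is $\mathcal L(X)=\sum_{ij}\log(1+e^{-2Y_{ij}X_{ij}})$. With one factor, the maximum likelihood estimator (MLE) is defined by
$$\min_{u\in\mathbb R^n,\;v\in\mathbb R^q}\ \mathcal L(uv^\top),\tag{1}$$
and the simplest algorithm for it is
$$u^{t+1}=u^t-\eta\nabla_u\mathcal L(u^tv^{t\top}),\qquad v^{t+1}=v^t-\eta\nabla_v\mathcal L(u^tv^{t\top}).\tag{2}$$

Cui and Xu [11] showed, for general losses and ranks, that near the truth this iteration mirrors gradient descent on a strongly convex function. Building on Ma et al. [18], Huang and Gu [16] supplied an initialization and an inference theory for exponential families. These guarantees are local, and they require the signal to exceed the spectral norm of the noise by a large constant or by logarithmic factors. They do not say whether the limit of (2) solves (1), or whether (1) has a solution. Cui and Xu identify the effect of noise on the unregularized landscape as a main difficulty.

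Global results are of three kinds. For convex likelihoods, existence of the MLE is governed by linear separation [2]; Haberman [15] treated the Rasch model, and [6, 20] determined the phase transition and the law of the likelihood ratio in high-dimensional logistic regression. For bilinear likelihoods, consistency is known under bounds on the parameters, which are imposed partly because unconstrained fits can diverge [9, 12]. Finally, when all fitted entries are confined to a vanishing scale, the model is equivalent to a Gaussian one [14, 17]. This equivalence suggests that (1) behaves like principal component analysis, with a single transition at the spectral threshold [3, 4].

We show that this prediction is false and determine what replaces it. Our contributions are as follows.

1. We compute the optimal value of (1) to first order, at every fixed signal-to-noise ratio and aspect ratio. The key tool is a sharp finite-sample inequality: a one-parameter logistic regression extracts on average at most two bits from random labels, whatever its design.
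2. We locate the exact threshold for existence of the MLE. It is caused by a competing fit that memorizes a few rows and columns, although no row or column is separated by the true factors. We also show that the same competitor is present at every rank.
3. We prove linear convergence of (2) throughout the regime above the spectral threshold. Its limit is the global optimum above the new threshold. Between the two thresholds, gradient descent succeeds statistically only because it fails to solve (1).

Section 2 explains how noise is memorized. Section 3 states the main results, and Section 4 concludes. All proofs are in the appendices.

**Notation.** Put $N=n+q$ and $A=2\log2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The singular values of $Y$ are $\sigma_1\ge\sigma_2\ge\cdots$, and its leading unit singular vectors are $\bar u,\bar v$. "With high probability" (w.h.p.) means with probability tending to one. With $\phi(x)=\log(1+\tanh x)=x-\log\cosh x$, the log-likelihood ratio against $X=0$ is
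$$G(u,v)=\mathcal L(0)-\mathcal L(uv^\top)=\sum_{ij}\phi(Y_{ij}u_iv_j),\qquad G^*=\sup_{u,v}G(u,v).$$

## 2 Optimization without Signal

### 2.1 A Warm-up with a Single Row

Fix $w\in\mathbb R^K$ and fit independent uniform signs $y_1,\dots,y_K$ by $tw$, $t\in\mathbb R$. If $w$ is spread out, Wilks' theorem gives a mean log-likelihood ratio close to $1/2$.

Suppose instead that $w_1\gg w_2\gg\cdots>0$. Then $t$ can be chosen to fit the initial run of equal signs perfectly while leaving the later entries near zero. Each fitted entry gains $\log2$, and the mean length of the run tends to $2$. The gain is therefore $A$, or two bits. This is the one-dimensional case of Cover's capacity [10].

The next lemma says that no design does better. It also allows a competing Gaussian term, which will represent the rest of the matrix. For $w$ with nonzero coordinates and ordered absolute values $w_{(1)}\ge\dots\ge w_{(K)}$, define
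$$\Gamma_{a,b,w}(y,Z)=\sup_{t\in\mathbb R}\Big\{\sum_j\phi(y_jw_jt)+2abZt-ab^2t^2\Big\},\qquad \Delta(w)=\sum_{m<K}2^{-m}\frac{w_{(m+1)}^2}{w_{(m)}^2}.$$

**Lemma 1 (Two-bit inequality).** *Let $y$ be uniform on $\{\pm1\}^K$ and let $Z$ be an independent standard normal variable. For every $b\ge0$,*

1. $\mathbb E\,\Gamma_{A,b,w}\le A$;
2. $\mathbb E\,\Gamma_{A,0,w}\le A-A\Delta(w)/8$;
3. $\mathbb E\,\Gamma_{2A,b,w}\le2A-\dfrac{A}{48}\,\dfrac{\|w\|^2}{\|w\|^2+8A^2b^2}$.

For $b>0$, the Gaussian term in part 1 already has mean gain $A$ on its own. Thus memorizing signs and following a Gaussian field draw on a single budget. Part 2 says that, without the field, only designs with widely separated leading scales come close to exhausting it.

### 2.2 Memorizing Rows and Columns Together

One rank-one matrix can play this strategy in all rows and all columns at once. Suppose $Y=+1$ on the block $\{i_1,\dots,i_m\}\times\{j_1,\dots,j_m\}$. The *run* of a row $i$ outside the block is the longest initial segment of $(i,j_1),\dots,(i,j_m)$ on which $Y$ is constant. Runs of columns are defined in the same way. Let $\mathcal S$ be the union of the block and all the runs.

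**Lemma 2 (Ladder).** *There is a sequence of rank-one matrices along which $Y_{ij}X_{ij}\to+\infty$ on $\mathcal S$ and $X_{ij}\to0$ off $\mathcal S$.*

For pure noise and slowly growing $m$, the set $\mathcal S$ has about $2N$ entries, so the ladder gains about $AN$. The spectral fit gains about $(\sqrt n+\sqrt q)^2/2\le N$. Since $A>1$, the ladder wins at every aspect ratio.

## 3 Optimization under Signal

We work in the regime where signal and noise have comparable spectral norms.

**Assumption 1.** *$X^*=\theta u^*v^{*\top}$, where $u^*,v^*$ have independent standard normal entries and $\theta^2=\lambda/\sqrt{nq}$. The strength $\lambda\ge0$ is fixed, and $q/n\to\gamma\in(0,\infty)$.*

The operator-norm noise ratio of [11] is of order $\lambda^{-1/2}$ here. The spectral threshold is $\lambda=1$, and $\sigma_1^2=D_\lambda+o_{\mathbb P}(N)$, where
$$D_\lambda=N+2\sqrt{nq}\quad(\lambda\le1),\qquad D_\lambda=N+(\lambda+\lambda^{-1})\sqrt{nq}\quad(\lambda\ge1).$$

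**Theorem 1 (Optimal Value).** *Under Assumption 1,*
$$2G^*=\max\{D_\lambda,\ 4N\log2\}+o_{\mathbb P}(N).$$

No mixture of the spectral fit and the ladder improves on the better of the two. Their values cross at the unique $\lambda_c>1$ satisfying
$$\lambda_c+\lambda_c^{-1}=(4\log2-1)\,(\gamma^{1/2}+\gamma^{-1/2}).\tag{3}$$

**Theorem 2 (Below the Threshold).** *Under Assumption 1 with $\lambda<\lambda_c$, problem (1) w.h.p. has no solution. Moreover, for fixed $\epsilon\in(0,0.02]$, w.h.p. every $(u,v)$ with $G(u,v)\ge G^*-N^{1-\epsilon}$ satisfies*
$$\|u\|_1\le(1+N^{-\epsilon/4})\|u\|_\infty,\qquad\|v\|_1\le(1+N^{-\epsilon/4})\|v\|_\infty.\tag{4}$$
*In particular, its correlations with $u^*$ and $v^*$ are $O(\sqrt{\log N/N})$. Outside at most $3N^{1-\epsilon}$ coordinates, the sign pattern of $u$ is a single column of $Y$, up to a global sign.*

Local optimization is unaffected by this transition.

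**Theorem 3 (Gradient Descent).** *Under Assumption 1 with $\lambda>1$, run (2) from $(u^0,v^0)=\sqrt{\sigma_1}(\bar u,\bar v)$ with $\eta=1/(2\sigma_1)$. There are constants $c,C>0$ such that w.h.p. the iterates converge to a local minimizer $(\hat u,\hat v)$ of (1), and $\hat X=\hat u\hat v^\top$ satisfies*
$$\|u^tv^{t\top}-\hat X\|_{\rm F}\le C(1-c)^tN^{-1/2}\log^2N\qquad\text{for all }t\ge0.$$
*Furthermore, in probability,*
$$\frac{\langle\hat u,u^*\rangle^2}{\|\hat u\|^2\|u^*\|^2}\to\frac{1-\lambda^{-2}}{1+\lambda^{-1}\gamma^{-1/2}},\qquad\frac{\langle\hat v,v^*\rangle^2}{\|\hat v\|^2\|v^*\|^2}\to\frac{1-\lambda^{-2}}{1+\lambda^{-1}\gamma^{1/2}}.\tag{5}$$

After rescaling the two factors, (2) is the update studied in [11].

**Theorem 4 (Above the Threshold).** *Under Assumption 1 with $\lambda>\lambda_c$, w.h.p. $\hat X$ is the unique minimizer of $\mathcal L$ over all matrices of rank at most one.*

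The ladder is not special to rank one or to weak signals. For $p\in(0,1)$ let
$$\psi(p)=\frac{p}{1-p}\log\frac1p+\frac{1-p}{p}\log\frac1{1-p}.$$
Then $\psi(1/2)=A$, and $\psi>1$ because $\log(1/p)>1-p$.

**Theorem 5 (Any Rank).** *Let $X^*=U^*V^{*\top}$ be deterministic, where the rows of $U^*,V^*$ lie in a fixed ball of $\mathbb R^r$ with $r$ fixed, and let $n,q\to\infty$. Put $\psi_*=\min_{ij}\psi(\mathbb P(Y_{ij}=1))$. For every $\epsilon>0$ there is $\delta>0$ such that w.h.p., simultaneously for all $X^\circ$ with $\|X^\circ-X^*\|_\infty\le\delta$,*
$$\inf_{u,v}\mathcal L(X^\circ+uv^\top)\le\mathcal L(X^\circ)-(\psi_*-\epsilon)N.$$

Two examples illustrate these results.

**Example 1 (Square and tall matrices).** For $\gamma=1$, equation (3) gives $\lambda_c\approx3.236$. At this point the squared correlation of the optimal fit with the truth jumps from $0$ to $1-1/\lambda_c\approx0.69$. For tall matrices, the natural quantity is the information per row, $q\theta^2\to\lambda\sqrt\gamma$. Gradient descent needs only that this exceed $\sqrt\gamma$, which vanishes as $\gamma\to0$. The corresponding threshold for the MLE tends to $4\log2-1\approx1.77$.

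**Example 2 (Choosing the number of factors).** For pure noise, the deviance $2G^*$ is $(4\log2+o_{\mathbb P}(1))N\approx2.77N$. Wilks' theorem would predict $N$, and the Gaussian equivalence would predict at most $2N$. By Theorem 5, adding one unconstrained factor to any entrywise consistent fit lowers the deviance by more than $2N$ w.h.p. Akaike's criterion therefore prefers the spurious factor.

## 4 Conclusion

The convexity that governs regularization-free gradient descent persists down to the spectral threshold, but it describes the global optimum only above $\lambda_c$. The sharp results here concern one Gaussian factor and fully observed data, and they leave existence at $\lambda=\lambda_c$ undecided. At higher rank we have proved one direction only. A matching bound would require a multivariate version of Lemma 1, which we leave open.

## A Proofs of Results on the Global Problem

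The proof splits a candidate fit according to its largest coordinates. The resulting corner block is negligible, and the bulk block is nearly quadratic. A Gaussian comparison replaces the bulk by independent fields acting on rows and columns. Lemma 1 then controls the two remaining thin blocks jointly with these fields.

### A.1 Preliminaries

Constants $c,C$ depend only on $\lambda$ and $\gamma$, and $N$ is large. Put $\mu_{ij}=\tanh X^*_{ij}$. W.h.p. $\|u^*\|_\infty,\|v^*\|_\infty\le2\sqrt{\log N}$ and $\|u^*\|^2,\|v^*\|^2\le2N$, and then
$$\|\mu\|_\infty\le CN^{-1/2}\log N,\qquad\|\mu-X^*\|_{\rm F}\le1.\tag{6}$$
Whenever we condition on a factor, we assume these bounds for it. We use four standard facts.

- **(F1)** For $n$ i.i.d. vectors in $\mathbb R^d$, with probability at least $1-e^{-2nt^2}$ the empirical and true measures of every half-space differ by at most $C\sqrt{d/n}+t$ [5].
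- **(F2)** A convex $L$-Lipschitz function of independent variables, each supported in an interval of length $2$, exceeds its mean by $t$ with probability at most $e^{-ct^2/L^2}$. The mean and median of an $L$-Lipschitz function of a standard Gaussian vector differ by at most $L$ [5].
- **(F3)** If two finite Gaussian vectors have equal means and the increments of the first have no larger variances, then the first has no larger expected maximum [7].
- **(F4)** Let $Y'$ have i.i.d. uniform signs, independent of $u^*,v^*$. The largest squared singular value of $Y'+X^*$ is $D_\lambda+o_{\mathbb P}(N)$, and the second is at most $D_0+o_{\mathbb P}(N)$. For $\lambda>1$, its leading singular vectors obey (5) [4].

The following lemmas are proved in Appendix D.

**Lemma 3.** *The conclusions of (F4) hold for $Y$. If $\lambda>1$, then w.h.p. $\|\bar u\|_\infty+\|\bar v\|_\infty\le C\sqrt{\log N/N}$, and $N(\|\bar u\|_4^4+\|\bar v\|_4^4)=O_{\mathbb P}(1)$.*

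**Lemma 4.** *W.h.p., for all sets $I$ of rows and $J$ of columns and all $u,v$,*
$$\sum_{I\times J}\Big\{\phi(Y_{ij}u_iv_j)+\tfrac18\tanh^2(u_iv_j)\Big\}\le C(|I|+|J|)\log^2N.$$

From now on $K=\lceil N^{0.9}\rceil$. Let $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^q$ be standard Gaussian vectors independent of everything else.

**Lemma 5.** *W.h.p., for all $J$ of size $K$, all $w\in\mathbb R^J$, $b\ge0$, $a\in\{A,2A\}$ and unit vectors $e\in\mathbb R^2$,*
$$\sum_{i=1}^n\Gamma_{a,b,w}(Y_{iJ},\,e_1\xi_i+e_2u_i^*)\le n\,\mathbb E\,\Gamma_{a,b,w}+N^{0.97},$$
*where the expectation is that of Lemma 1. The same holds with rows and columns exchanged.*

### A.2 Proof of Theorem 1

*Step 1: lower bounds.* Since $\log\cosh x\le x^2/2$, the fit $\sigma_1\bar u\bar v^\top$ gives $G^*\ge\sigma_1^2/2$.

For the ladder, condition on the factors and take $m=\lfloor\frac12\log_2N\rfloor$. By (6), each column equals $+1$ on the first $m$ rows with probability at least $2^{-m-1}$. Hence w.h.p. there are $m$ such columns, and we take the first $m$. This choice is independent of the other rows.

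Each run has length at most $m$ and mean $\sum_{l\le m}2^{1-l}(1+O(m\|\mu\|_\infty))=2+O(N^{-1/2}\log^2N)$. Apply Hoeffding's inequality to the remaining rows, and separately to all columns. Discarding the $m$ selected columns costs at most $m^2$. Lemma 2 now gives, w.h.p.,
$$G^*\ge\max\{\sigma_1^2/2,\ AN-N^{0.6}\}.\tag{7}$$

*Step 2: splitting a candidate.* By continuity it suffices to consider pairs $(u,v)$ with nonzero coordinates. Let $I$ and $J$ index the $K$ largest absolute coordinates of $u$ and $v$. Let $u_o,v_o$ be obtained by setting those coordinates to zero, and put
$$\rho=\|u_o\|\|v_o\|,\qquad\tilde u=u_o/\|u_o\|,\qquad\tilde v=v_o/\|v_o\|.$$
Write $\Psi_{\rm r}$ and $\Psi_{\rm c}$ for the contributions to $G$ of $I^c\times J$ and $I\times J^c$.

If $G(u,v)\ge0$, Lemma 4 gives $\sum_{ij}\tanh^2(u_iv_j)\le CN\log^2N$. Each of the $K^2$ entries in $I\times J$ has magnitude at least $\|u_o\|_\infty\|v_o\|_\infty$. This yields the first bound below, and the first then yields the second:
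$$\|u_o\|_\infty\|v_o\|_\infty\le\zeta:=N^{-0.39},\qquad\rho\le N^{0.51}.\tag{8}$$
Let $\mathcal T_{IJ}$ be the deterministic set of pairs with leading sets $I,J$ that satisfy (8). Use Lemma 4 on $I\times J$ and $\log\cosh x\ge x^2/2-x^4/12$ on $I^c\times J^c$. On $\mathcal T_{IJ}$ this gives
$$G(u,v)\le\Psi_{\rm r}+\Psi_{\rm c}+u_o^\top Yv_o-\rho^2/2+N^{0.91}.\tag{9}$$

*Step 3: decoupling the bulk.* This step combines Lindeberg replacement, as in [8], with Gaussian comparison, as in [19]. Define
$$B=\langle\xi,\tilde u\rangle+\langle\xi',\tilde v\rangle+\theta\langle u^*,\tilde u\rangle\langle v^*,\tilde v\rangle,\qquad H=\Psi_{\rm r}+\Psi_{\rm c}+\rho B-\rho^2/2.$$
For each $I,J$, let $\Pi$ be a bounded function on $\mathcal T_{IJ}$ that depends on the data only through the two thin blocks. We claim that, for any deterministic sequence $M_N$,
$$\max_{I,J}\sup_{\mathcal T_{IJ}}(H+\Pi)\le M_N\ \text{ w.h.p.}\quad\Longrightarrow\quad\max_{I,J}\sup_{\mathcal T_{IJ}}(G+\Pi)\le M_N+N^{0.98}\ \text{ w.h.p.}\tag{10}$$

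Fix $I,J$, and condition on the factors and the thin blocks. By (6) and (9), up to an error $2N^{0.91}$ we must bound
$$T=\sup_{\mathcal T_{IJ}}\{d(u,v)+u_o^\top(Y-\mu)v_o\},\qquad d=\Psi_{\rm r}+\Psi_{\rm c}+\Pi+u_o^\top X^*v_o-\rho^2/2.$$
The function $d$ is now nonrandom and bounded above. By (F2) and (8), $T$ exceeds its conditional mean by $N^{0.97}$ with probability at most $\exp(-cN^{0.92})$. This survives a union bound over the at most $N^{2K}$ choices of $I,J$.

To bound the mean, divide the range of $(\rho,\tilde u,\tilde v)$ into $e^{CN\log N}$ cells of diameter $N^{-3}$. In each occupied cell keep one pair for which $d$ is within $1$ of its supremum on that cell. This changes $T$ by $O(1)$.

Next replace the finite maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=N^{0.05}$, at a cost of $CN^{0.95}\log N$. The second and third derivatives of this function in one entry of $Y$ are at most $\beta\zeta^2$ and $8\beta^2\zeta^3$ in absolute value. Replace the bulk entries of $Y-\mu$, one at a time, by standard Gaussians. By Taylor's formula the mean changes by at most
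$$C\beta\zeta^2\|\mu\|_{\rm F}^2+CN^2\beta^2\zeta^3\le CN^{0.93}.$$

Now compare the Gaussian bilinear process with $\rho(\langle\xi,\tilde u\rangle+\langle\xi',\tilde v\rangle)$. For two index points, the increment variance of the latter exceeds that of the former by
$$(\rho_1-\rho_2)^2+2\rho_1\rho_2(1-\langle\tilde u_1,\tilde u_2\rangle)(1-\langle\tilde v_1,\tilde v_2\rangle)\ge0.$$
By (F3), the conditional mean of $T$ is at most $\mathbb E_{\xi,\xi'}\sup(H+\Pi)+N^{0.96}$.

Under the hypothesis of (10), w.h.p. over the data, the median over $(\xi,\xi')$ of $\sup_{\mathcal T_{IJ}}(H+\Pi)$ is at most $M_N$ for all $I,J$. By (F2) its mean is at most $M_N+2N^{0.51}$. This proves (10).

*Step 4: the two budgets.* Put
$$k=\langle\xi,\tilde u\rangle^2+\langle u^*,\tilde u\rangle^2,\qquad l=\langle\xi',\tilde v\rangle^2+\langle v^*,\tilde v\rangle^2.$$
These are bounded by the norms of two $2\times2$ Gram matrices. Hence w.h.p., uniformly, $k\le n_+:=n+N^{0.6}$ and $l\le q_+:=q+N^{0.6}$. We work on this event and that of Lemma 5.

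Choose $e$ so that $\langle e_1\xi+e_2u^*,\tilde u\rangle=\sqrt k$, and set $b=\sqrt k/\|u_o\|$. In Lemma 5 take $w=v_J$, and bound the $i$th supremum below by its value at $t=(u_o)_i$. The result is
$$\Psi_{\rm r}+ak\le n\,\mathbb E\,\Gamma_{a,b,v_J}+N^{0.97}.\tag{11}$$
Part 1 of Lemma 1, and the same argument for columns, give
$$\Psi_{\rm r}\le A(n-k)+N^{0.97},\qquad\Psi_{\rm c}\le A(q-l)+N^{0.97}.\tag{12}$$

*Step 5: a problem in two variables.* With $z=\langle v^*,\tilde v\rangle^2$, Cauchy–Schwarz gives $|B|\le\sqrt{k(1+\theta^2z)}+\sqrt{l-z}$. The right side is concave in $z$. It is largest at $z=0$ if $kl\theta^4\le1$; otherwise we apply Cauchy–Schwarz again. Thus
$$B^2\le D(k,l):=\begin{cases}(\sqrt k+\sqrt l)^2,&kl\theta^4\le1,\\ k+l+kl\theta^2+\theta^{-2},&kl\theta^4\ge1.\end{cases}$$
Note that $D(n,q)=D_\lambda$. With $F(k,l)=D(k,l)/2-A(k+l)$, we have the identity
$$H=AN+F(k,l)-[A(n-k)-\Psi_{\rm r}]-[A(q-l)-\Psi_{\rm c}]-\tfrac12[D(k,l)-B^2]-\tfrac12[\rho-B]^2.\tag{13}$$
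Each of the four subtracted terms is at least $-N^{0.97}$.

Where $kl\theta^4\le1$, we have $F\le-(A-1)(k+l)$. Where $kl\theta^4\ge1$, the function $F$ is affine in each variable separately. There, $F(k,l)$ is a convex combination of $F(n_+,q_+)$ and of values on the curve $kl\theta^4=1$, and those values are at most $-cN$. Therefore $F\le\max\{0,F(n_+,q_+)\}$, and
$$H\le\max\{AN,\ D_\lambda/2\}+o(N).$$
Theorem 1 follows from (10) with $\Pi=0$, together with (7) and Lemma 3. ∎

### A.3 Proof of Theorem 2

For $\lambda<\lambda_c$ we have $F(n_+,q_+)\le-cN$. Step 5 then gives $F(k,l)\le-\kappa(k+l)$ for a constant $\kappa\in(0,1)$.

Lemma 5 with $b=0$ and part 2 of Lemma 1 give
$$\Psi_{\rm r}\le An-An\Delta(v_J)/8+N^{0.97}.$$
Combine this bound, with weight $\kappa/A$, and (12), with weight $1-\kappa/A$. Do the same for columns. Since $\rho B-\rho^2/2\le A(k+l)+F(k,l)$, we obtain
$$H+\Pi\le AN+2N^{0.97},\qquad\Pi=\tfrac\kappa8\{n\Delta(v_J)+q\Delta(u_I)\}.$$
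By (10) and (7), every pair with nonzero coordinates and $G\ge G^*-2N^{1-\epsilon}$ has $\Delta(v_J)\le CN^{-\epsilon}$.

Let $m_0=\lceil6/\epsilon\rceil$. Then $v_{(m+1)}\le N^{-\epsilon/3}v_{(m)}$ for all $m\le m_0$, so
$$\sum_{m\ge2}v_{(m)}\le m_0v_{(2)}+qv_{(m_0+1)}\le N^{-\epsilon/4}v_{(1)}.$$
The same holds for $u$. This proves (4), which extends by continuity to pairs with zero coordinates. The correlation bound follows from $|\langle v,v^*\rangle|\le\|v\|_1\|v^*\|_\infty$.

Let $j_1$ index the largest absolute coordinate of $v$. By (4), $S_i=(Yv)_i$ has the sign of $Y_{ij_1}v_{j_1}$, and $S_i^2\ge\frac23\|v\|^2$. The gain of row $i$, as a function of $t=u_i$, is $S_it-\sum_j\log\cosh(v_jt)$. Its supremum is at least $S_i^2/(2\|v\|^2)\ge1/3$, and it is nonpositive when $tS_i\le0$. Hence $Y_{ij_1}u_iv_{j_1}>0$ for all but $3N^{1-\epsilon}$ rows.

At an exact maximizer this inequality would hold for every row. Doubling $v_{j_1}$ would then strictly increase $G$, because $\phi$ is strictly increasing. So no maximizer exists. ∎

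## B Proofs of Results on Gradient Descent

### B.1 Proof of Theorem 3

*Step 1: curvature.* Divide both factors by $\sqrt{\sigma_1}$, and write $z=(u,v)$ and $z^0=(\bar u,\bar v)$. The iteration becomes $z^{t+1}=z^t-\frac12\nabla f(z^t)$, where $f=f_0+f_1$,
$$f_0=-\frac{u^\top Yv}{\sigma_1}+\frac{\|u\|^2\|v\|^2}2,\qquad f_1=\frac1{\sigma_1^2}\sum_{ij}\chi(x_{ij}),\qquad x_{ij}=\sigma_1u_iv_j,$$
and $\chi(x)=\log\cosh x-x^2/2$. We have $|\chi'(x)|\le|x|\min(x^2,1)$ and $|\chi''(x)|\le x^2$.

The gradient of $f_0$ vanishes at $z^0$. Its Hessian $\mathcal H$ there has quadratic form
$$(\langle p,\bar u\rangle+\langle p',\bar v\rangle)^2+\|p_\perp\|^2+\|p'_\perp\|^2-2p_\perp^\top Yp'_\perp/\sigma_1,$$
where $\perp$ removes the component along $\bar u$ or $\bar v$. By Lemma 3, $\sigma_2/\sigma_1\le1-c$ w.h.p. So $\mathcal H$ has kernel spanned by $\tau=(\bar u,-\bar v)/\sqrt2$, and its other eigenvalues lie in $[c,2]$.

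On the ball $\mathcal B=\{\|z-z^0\|\le N^{-1/3}\}$, Lemma 3 gives $x_{ij}^2\le CN^{-1/3}$. Since also $\|x\|_{\rm F}\le C\sigma_1$, the bounds on $\chi$ give
$$\sup_{\mathcal B}\|\nabla^2f-\mathcal H\|\le CN^{-1/3},\qquad\|\nabla f(z^0)\|\le CN^{-1}\log^2N.\tag{14}$$
In particular $f+\langle z-z^0,\tau\rangle^2$ is strongly convex on $\mathcal B$. The added term is a linearization of the benign regularizer of [11], anchored at the spectral estimate.

*Step 2: contraction.* Scale invariance gives $\langle\nabla f(z),(u,-v)\rangle=0$. Hence $|\langle\nabla f,\tau\rangle|\le N^{-1/3}\|\nabla f\|$ on $\mathcal B$. While consecutive iterates lie in $\mathcal B$, (14) therefore yields
$$\|\nabla f(z^{t+1})\|\le\|(\mathrm{Id}-\mathcal H/2)\nabla f(z^t)\|+CN^{-1/3}\|\nabla f(z^t)\|\le(1-c/4)\|\nabla f(z^t)\|.$$
By induction, the whole path has length at most $CN^{-1}\log^2N$ and stays in $\mathcal B$. It converges at the stated rate to a stationary point. Lemma 3 gives (5).

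*Step 3: local uniqueness.* Any $z$ near $z^0$ can be rescaled to $(su,v/s)$ on the hyperplane $\mathcal P=\{\langle z-z^0,\tau\rangle=0\}$, with $s=1+O(\|z-z^0\|)$. The function $f$ is strongly convex on $\mathcal B\cap\mathcal P$. So the limit is a local minimizer, and every stationary point in $\mathcal B\cap\mathcal P$ represents the same matrix $\hat X$. ∎

### B.2 Proof of Theorem 4

*Step 1: nearly optimal fits have no large coordinates.* We return to the notation of Appendix A. For $\lambda>\lambda_c$ we have $F(n,q)\ge cN$. By Step 5 of Section A.2, the continuous limit of $F/N$, as a function of $(k/N,l/N)$, has its unique maximum at the upper corner of the rectangle.

Consider any sequence of candidates with $H\ge D_\lambda/2-o(N)$, on the events of Step 4 of that section. Identity (13) forces
$$k=n+o(N),\qquad l=q+o(N),\qquad\Psi_{\rm r},\Psi_{\rm c}=o(N),\qquad\rho^2=D_\lambda+o(N).$$
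Now use (11) with $a=2A$ and part 3 of Lemma 1. This gives $\|v_J\|=o(b)$. Since $b=\sqrt k\,\|v_o\|/\rho$, we get $\|v_J\|=o(\|v_o\|)$. Likewise $\|u_I\|=o(\|u_o\|)$.

Thus, for each $\epsilon\in(0,1)$, there is $\kappa>0$ such that w.h.p. $H\le D_\lambda/2-\kappa N$ at every candidate violating
$$\Psi_{\rm r}+\Psi_{\rm c}\le\epsilon N,\qquad\|u_I\|\le\epsilon\|u_o\|,\qquad\|v_J\|\le\epsilon\|v_o\|.\tag{15}$$
Apply (10) with $\Pi$ equal to $\kappa N$ times the indicator of a violation. Together with (7) and Lemma 3, this shows that w.h.p. (15) holds whenever $G>G^*-1$.

*Step 2: existence.* For such a pair, (9) and (15) give $u_o^\top Yv_o-\rho^2/2\ge\sigma_1^2/2-2\epsilon N$. With $s=\tilde u^\top Y\tilde v$, the left side equals $s^2/2-(\rho-s)^2/2$. Also
$$s^2\le\sigma_1^2-(\sigma_1^2-\sigma_2^2)(1-\langle\tilde v,\bar v\rangle^2),$$
and the same holds with $\tilde u,\bar u$. The spectral gap and (15) therefore imply
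$$\|uv^\top-\sigma_1\bar u\bar v^\top\|_{\rm F}\le C\sqrt{\epsilon N}.\tag{16}$$
By continuity, (16) holds for all pairs with $G>G^*-1$. The set of matrices of rank at most one is closed, so the supremum is attained.

*Step 3: uniqueness.* Use the scaling of Section B.1. By (16), every global maximizer has a representative $z\in\mathcal P$ with $\delta:=\|z-z^0\|=o_{\mathbb P}(1)$, uniformly over maximizers. Then $\|\nabla f_0(z)\|\ge c\delta$. On the other hand,
$$\Big|\frac{\partial f_1}{\partial u_i}\Big|\le|u_i|\sum_jv_j^2\min(x_{ij}^2,1)\le|u_i|\big(16\sigma_1^2\|u\|_\infty^2\|\bar v\|_4^4+4\delta^2\big).$$
Here we separated the indices with $|v_j|\le2|\bar v_j|$ from the others, for which $|v_j|\le2|v_j-\bar v_j|$.

The same bound holds for the derivatives in $v$. Lemma 3 gives $\|\nabla f_1(z)\|\le O_{\mathbb P}(1)(\delta^2+N^{-1}\log N)$. Since $\nabla f(z)=0$, it follows that $\delta=O_{\mathbb P}(N^{-1}\log N)$. So w.h.p. $z\in\mathcal B\cap\mathcal P$, and $z$ represents $\hat X$. ∎

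## C Proof of Theorem 5

The probabilities $p_{ij}=\mathbb P(Y_{ij}=1)$ lie in a fixed compact subinterval of $(0,1)$. On this interval
$$\psi_m(p)=\sum_{l=1}^m\Big\{p^l\log\frac1p+(1-p)^l\log\frac1{1-p}\Big\}$$
converges uniformly to $\psi$. Fix $m$ with $\psi_m\ge\psi-\epsilon/2$ there.

By the pigeonhole principle, there are $m$ rows whose factors are within $\delta$ of each other. There is also a set containing a fixed positive fraction of the columns whose factors are within $\delta$ of each other. W.h.p. at least $m$ columns of this set equal $+1$ on the chosen rows. Let $j_1,\dots,j_m$ be the first $m$ of them.

Add the matrices of Lemma 2 to $X^\circ$. In the limit, the loss on $\mathcal S$ disappears and the loss elsewhere is unchanged. The loss of one entry is $2$-Lipschitz, and $|\mathcal S|\le mN$. So the decrease is at least the loss of $X^*$ on $\mathcal S$ minus $2\delta mN$, uniformly in $X^\circ$.

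The expected loss of $X^*$ on the run of row $i$ is $\psi_m(p_{ij_1})+O(\delta)$, with a constant depending only on $m$ and the fixed ball. The same holds for columns. These losses are bounded, and Hoeffding's inequality applies as in Step 1 of Section A.2. The decrease is thus at least $(\psi_*-\epsilon/2-O(\delta)-o_{\mathbb P}(1))N$. Choose $\delta$ small. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 1

We may assume $w_1\ge\dots\ge w_K>0$. It suffices to treat $b>0$ and then let $b\downarrow0$, using Fatou's lemma.

*Step 1: duality.* The Legendre transform of $\log\cosh$ is
$$h(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}\le m^2\log2\qquad(|m|\le1).$$
Put $\nu=2a^2b^2$ and $S=\sum_jw_jy_j+\sqrt{2\nu}\,Z$, and define
$$Q(s)=\min\Big\{m_0^2+\sum_{j\ge1}m_j^2:\ \sqrt\nu\,m_0+\sum_{j\ge1}w_jm_j=s,\quad|m_j|\le1\ \text{for }j\ge1\Big\}.$$
We have $-\log\cosh(w_jt)\le h(m_j)-m_jw_jt$ and $-ab^2t^2\le am_0^2/2-\sqrt\nu\,m_0t$. Use these inequalities at the minimizer defining $Q(S)$. The terms linear in $t$ cancel, leaving
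$$\Gamma_{a,b,w}\le\frac a2Q(S)-\frac{a-A}2\sum_{j\ge1}m_j^2.\tag{17}$$

The minimizer has the form $m_0=\sqrt\nu\,t$ and $m_j=\max(-1,\min(w_jt,1))$ for a multiplier $t$. Let $W=\nu+\|w\|^2$ and $x=\|w\|^2/W$. Then
$$Q(s)=s^2/W+R(s)+R(-s),$$
where $R\ge0$ vanishes on $(-\infty,W/w_1]$. Since $S$ is symmetric with variance $W(2-x)$,
$$\mathbb EQ(S)=2-x+2\,\mathbb ER(S).\tag{18}$$
We prove by induction on $K$ that, for all $z\ge0$,
$$\mathbb ER(S-z)\le\Big(\frac x2-\delta\Big)e^{-z/w_1},\qquad\delta=\sum_{m<K}2^{-m-2}\frac{\sum_{j>m}w_j^2}{\nu+\sum_{j\ge m}w_j^2}.\tag{19}$$
For $K=0$ we have $R=0$ and $x=\delta=0$.

*Step 2: a recursion.* By scaling, take $w_1=1$. Primes denote the objects built from $\nu,w_2,\dots,w_K$, and $V=W'$. For $s\ge1+V$ the first coordinate is saturated, so $Q(s)=1+Q'(s-1)$. It follows that, for all real $s$,
$$R(s)=R'(s-1)+\frac{(s-1-V)_+^2}{V(1+V)}.$$
Put $T(z)=\mathbb E(S'-z)_+^2$. Averaging over $y_1$ gives
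$$\mathbb ER(S-z)=\frac{\mathbb ER'(S'-z)+\mathbb ER'(S'-z-2)}2+\frac{T(V+z)+T(V+z+2)}{2V(1+V)}.\tag{20}$$

*Step 3: a tail bound.* Let $\omega=\frac12\operatorname{Var}S'=V(1-x'/2)\le V$. For $\vartheta>0$ and $z\ge0$,
$$(|s|-z)_+^2\le4\vartheta^{-2}\sinh^2\big(\vartheta(|s|-z)_+/2\big)\le2\vartheta^{-2}e^{-\vartheta z}(\cosh\vartheta s-1).$$
Since $S'$ is symmetric and $\mathbb E\cosh\vartheta S'\le e^{\vartheta^2\omega}$, we get
$$T(z)\le\vartheta^{-2}e^{-\vartheta z}(e^{\vartheta^2\omega}-1).$$
The choice $\vartheta=1$ gives $T(V+z)\le e^{-z}(1-e^{-\omega})$. The choice $\vartheta=\max(1,1/\omega)$ gives $T(V+z+2)\le e^{-z-2}\min(\omega^2,1)$. Since $\omega-1+e^{-\omega}\ge\min(\omega^2,1)/3$,
$$T(V+z)+T(V+z+2)\le\omega e^{-z}.\tag{21}$$

*Step 4: the induction.* If $K\ge2$, then $w_2\le1$ and $w_2^2\le V$. Hence $e^{2/w_2}\ge1+2/w_2+2/w_2^2\ge2(1+V)/V$. If $K=1$, the $R'$ terms vanish and $x'=\delta'=0$. In both cases (20), (21) and the induction hypothesis give
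$$\begin{aligned}e^z\,\mathbb ER(S-z)&\le\frac{x'}4\Big(1+\frac V{2(1+V)}\Big)-\frac{\delta'}2+\frac{2-x'}{4(1+V)}\\&=\frac{1+x'V}{2(1+V)}-\frac{x'V}{8(1+V)}-\frac{\delta'}2=\frac x2-\delta.\end{aligned}$$
This proves (19). By (18), $\mathbb EQ(S)\le2-2\delta$.

*Step 5: the three statements.* Part 1 follows from (17). As $\nu\downarrow0$, the $m$th fraction in (19) tends to a limit of at least $w_{m+1}^2/(2w_m^2)$. This gives part 2.

For part 3, note that $\sum_{j\ge1}m_j^2=xS^2/W$ if no coordinate is saturated, and that the sum is at least $1$ otherwise. We have $\mathbb ES^2\ge W$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$, so the Paley–Zygmund inequality gives $\mathbb P(S^2\ge W/2)\ge1/12$. Thus $\mathbb E\sum_{j\ge1}m_j^2\ge x/24$. Insert this in (17) with $a=2A$. ∎

### D.2 Proof of Lemma 2

Let $M\to\infty$ and put $L=4m+3$. On the block, set $v_{j_l}=M^{-2l}$ and $u_{i_l}=M^{L-2l}$. For another row, whose run has length $r_i$ and sign $s_i$, set $u_i=s_iM^{2r_i+1}$. For another column, whose run has length $r'_j$ and sign $s'_j$, set $v_j=s'_jM^{2r'_j+1-L}$.

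On the block the exponent of $M$ is at least $3$. Where both indices lie outside the block it is at most $-1$. At $(i,j_l)$ it equals $2(r_i-l)+1$, which is positive on the run and negative after it. Columns are handled in the same way, and all signs on $\mathcal S$ agree with $Y$. ∎

### D.3 Proof of Lemma 3

Generate $Y$ and $Y'$ from the same uniform variables. Given the factors, $Y-Y'-\mu$ has independent bounded centered entries with variances at most $2\|\mu\|_\infty$. The matrix Bernstein inequality and (6) give $\|Y-Y'-X^*\|\le N^{1/3}$ w.h.p. The Weyl and Wedin inequalities then transfer (F4) to $Y$.

For delocalization we use a leave-one-out argument, as in [1, 18]. Let $y_i$ be row $i$. Let $(\ell_i,v^{(i)})$ be the leading eigenpair of $Y^\top Y-y_iy_i^\top$.

Split the rows into a large fixed number of nearly equal groups, and apply the first part of the lemma with each group deleted. Since $\lambda>1$, this shows that w.h.p. $\ell_i\ge\sigma_2^2+cN$ for all $i$. Project the identity
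$$(Y^\top Y-\ell_i)v^{(i)}=y_i\langle y_i,v^{(i)}\rangle$$
onto $\bar v^\perp$. For a suitable sign, $\|\bar v\pm v^{(i)}\|\le C|\langle y_i,v^{(i)}\rangle|/\sqrt N$. Therefore
$$\sigma_1|\bar u_i|=|\langle y_i,\bar v\rangle|\le C|\langle y_i,v^{(i)}\rangle|\le C\big(|u_i^*|+|\langle y_i-\mu_i,v^{(i)}\rangle|\big).$$
Given the factors, $y_i$ is independent of $v^{(i)}$, so the last inner product is $1$-sub-Gaussian. A union bound controls $\|\bar u\|_\infty$, and Markov's inequality controls $\|\bar u\|_4^4$. The proof for $\bar v$ is the same. ∎

### D.4 Proof of Lemma 4

Condition on the factors. Fix nonempty $I,J$ and put $d=|I|+|J|$. Divide $[-1,1]$ into intervals of length $N^{-4}$. Call two pairs $(u,v)$ equivalent if, for every entry of $I\times J$, their values of $\tanh(u_iv_j)$ lie in the same interval.

Given the signs of the coordinates, the class is determined by the position of $(\log|u_i|,\log|v_j|)$ relative to at most $N^7$ hyperplanes in dimension at most $d$. So there are at most $N^{Cd}$ classes.

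Let $m_{ij}$ be the values of $\tanh(u_iv_j)$ at a representative. Throughout its class, the sum in the lemma is at most
$$\sum_{I\times J}\big\{\log(1+Y_{ij}m_{ij}+N^{-4})+m_{ij}^2/8\big\}+1.$$
Moreover,
$$\mathbb E(1+Y_{ij}m_{ij}+N^{-4})^{1/2}\le1-\frac{m_{ij}^2}8+|\mu_{ij}m_{ij}|+N^{-2}\le\exp\Big(-\frac{m_{ij}^2}{16}+4\mu_{ij}^2+N^{-2}\Big).$$
By Markov's inequality, with probability at least $1-e^{-z}$ the sum is at most $8\sum_{I\times J}\mu_{ij}^2+3+2z$ on the whole class. By (6), $\sum_{I\times J}\mu_{ij}^2\le Cd\log^2N$. Take $z=C'd\log N$ with $C'$ large, and apply a union bound over classes and over $I,J$. ∎

### D.5 Proof of Lemma 5

Condition on $v^*$. For fixed $J$, the vectors $(Y_{iJ},\xi_i,u_i^*)$ are i.i.d. Call the law in which $Y_{iJ}$ is uniform and independent of the Gaussians the *reference law*. By Pinsker's inequality, the two laws differ in total variation by at most $\theta\|v_J^*\|\le C\sqrt{K\log N/N}$.

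Apply (F1) with $t=\sqrt{K\log N/n}$ and take a union bound over $J$. W.h.p., for all $J$, the empirical measure of every half-space is within $N^{-0.04}/2$ of its reference measure.

The function $\Gamma=\Gamma_{a,b,w}$ is a nonnegative, even and convex function of the linear form $\langle w,y\rangle+2abZ$. Each set $\{\Gamma>z\}$, $z\ge0$, is therefore a union of at most two disjoint half-spaces. Writing $\Gamma_i$ for the value at row $i$ and integrating over $z$, we get
$$\sum_i\min(\Gamma_i,\log^2N)\le n\,\mathbb E\Gamma+N^{0.96}\log^2N.$$

It remains to treat the large values. We have $\Gamma\le\Gamma_{a,0,w}+aZ^2$. Under the reference law, Chernoff's bound gives $\mathbb P(\Gamma_{a,0,w}>z)\le2e^{-z}$, so $\mathbb P(\Gamma>\log^2N)\le1/N$. Hence at most $2N^{0.96}$ rows have $\Gamma_i>\log^2N$.

By Lemma 4, the terms $\Gamma_{a,0,w}$ over these rows sum to at most $CN^{0.96}\log^2N$. W.h.p. each term $aZ^2$ is at most $C\log N$, uniformly in $e$. The total error is below $N^{0.97}$. ∎
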